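\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\mathbf S}

\title{One-sided moment inequalities for degenerate\\ matrix-valued U-statistics of order 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the moment inequalities of Minsker and Wei can be improved when the spectral norm is replaced by the positive part of the largest eigenvalue. For a Rademacher chaos of order 2 with self-adjoint $d\times d$ coefficients, we bound its expectation from below in terms of the largest eigenvalue of an explicit deterministic matrix. This lower bound is always attained up to a factor of order $\log(ed)$, although it can be smaller than the norm by a factor of order $d$. The result extends, with Bernstein-type remainder terms, to degenerate U-statistics of order 2 with bounded kernels. Examples show that the upper bound fails by a polynomial factor for non-degenerate kernels and for centered Rademacher polynomials of degree 3.
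\end{abstract}

\section{Introduction.}

The theory of U-statistics goes back to W.~Hoeffding \cite{Hoeffding}. Moment inequalities for degenerate U-statistics were obtained in \cite{GLZ} for real-valued kernels and in \cite{Adamczak} for kernels with values in a Banach space. For kernels of order 2 with values in the set of $d\times d$ matrices, S.~Minsker and X.~Wei \cite{MW} proved computable upper and lower bounds for the moments of the spectral norm. For a fixed moment, these bounds differ by a power of $\log d$. They rest on a Khintchine inequality for the Rademacher chaos; inequalities of this kind originate in \cite{HP} and are developed systematically in \cite{BLNvH}. Two parameters appear, the matrix standard deviation and the norm of the block matrix of coefficients, and neither can be omitted.

Often only one end of the spectrum matters, for instance when an estimator of a positive definite matrix has to remain positive definite. For a Rademacher series this makes no difference, since its law is symmetric. For a chaos of order 2 it does: the largest eigenvalue can be smaller than the standard deviation by a factor of order $\sqrt d$, and smaller than the block norm by a factor of order $d$. Decoupling the chaos or passing to its even trace moments erases this effect.

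In this paper we find the limit of such one-sided improvements. Let $\Lambda$ be the largest Rayleigh quotient of the statistic over random vectors that are sums of functions of two observations. For a Rademacher chaos of order 2, $\Lambda$ is the top eigenvalue of an explicit matrix, and the expected positive part of the largest eigenvalue lies between $c\Lambda$ and $C\Lambda\log(ed)$ (Theorem \ref{thm:chaos}). Both orders are attained. For degenerate U-statistics of order 2 with bounded kernels, the same holds up to Bernstein-type remainder terms. For kernels that are only integrable and bounded above, the upper bound $C\Lambda\log^2(ed)$ holds with no remainder (Theorem \ref{thm:ustat}). On the other hand, for non-degenerate kernels and for centered polynomials of degree 3, test vectors of any fixed degree can underestimate the largest eigenvalue by a factor of order $d$ (Theorem \ref{thm:counter}).

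One-sided bounds are well known for sums of independent matrices, see \cite{Tropp,Oliveira}, but we are not aware of earlier matching bounds for one end of the spectrum of a general chaos of order 2. On the discrete cube, $\Lambda$ is the second level of J.~B.~Lasserre's measure-based hierarchy \cite{Lasserre}. Its matrix version is analyzed in \cite{SL}, where it is compared with the optimum over the whole cube, with an additive error proportional to the supremum of the norm. We compare it with the typical value, with a multiplicative error. The recent work \cite{BKNPW} bounds norms of Gaussian series by restricting creation and annihilation operators to polynomials of low degree, and we use the same device in Lemma \ref{lem:mult}.

The main new ingredient is a decomposition (Lemma \ref{lem:dom}). It shows that the part of a degenerate U-statistic that is large compared with $\Lambda$ can be collected into negative semidefinite terms.

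\section{Notation and background material.}

We write $\mathbb H^d$ for the self-adjoint $d\times d$ matrices, $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. For $A\in\mathbb H^d$, set
\[
\lambda_+(A):=\max(\lambda_{\max}(A),0).
\]
This function is convex, monotone and positively homogeneous. The positive part is needed in lower bounds, since a centered $1\times1$ matrix has $\E\lambda_{\max}=0$. For a random number or vector $Y$, let $\|Y\|_{L_p}=(\E|Y|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants, and $\eps_1,\eps_2,\ldots$ are i.i.d.\ Rademacher variables.

Section \ref{sec:background} introduces the parameters. The main results are stated in Section \ref{sec:main}, and Section \ref{sec:counter} shows where they stop being true. All proofs are in Section \ref{sec:proofs}.

\subsection{Background on U-statistics.}\label{sec:background}

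Let $X_1,\ldots,X_n$, $n\ge2$, be i.i.d.\ with law $P$ on a measurable space $\mathcal S$. It is convenient to merge the index with the observation. Let $\Omega=\{1,\ldots,n\}\times\mathcal S$, call the sets $\Omega_i=\{i\}\times\mathcal S$ \emph{fibers}, and put $\xi_i=(i,X_i)$. Let $\mu$ be the measure that equals $P$ on each fiber. We abbreviate $d\mu(x)$ to $dx$, and write $\ip{\cdot}{\cdot}_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu;\mathbb C^d)$.

\begin{definition}
An integrable kernel $H:\Omega^2\to\mathbb H^d$ is \emph{admissible} if $H(x,y)=H(y,x)$, if $H$ vanishes on every $\Omega_i\times\Omega_i$, and if $\int_{\Omega_j}H(x,y)\,dy=0$ for all $x$ and $j$. The associated U-statistic is
\[
U_n=U_n(H):=\sum_{i\ne j}H(\xi_i,\xi_j).
\]
\end{definition}
These are the generalized U-statistics with permutation-symmetric degenerate kernels considered in \cite{MW}. A bold letter denotes the integral operator with the corresponding kernel, as in $(\bH u)(x)=\int H(x,y)u(y)\,dy$. For bounded $H$, the matrix analogues of the four parameters of \cite{GLZ} are
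\begin{align*}
\sigma(H)&=\Big\|\iint H(x,y)^2dx\,dy\Big\|^{1/2},&\gamma(H)&=\|\bH\|,\\
b(H)&=\sup_x\Big\|\int H(x,y)^2dy\Big\|^{1/2},&M(H)&=\sup_{x,y}\|H(x,y)\|.
\end{align*}
We omit the argument when it is $H$.

\begin{definition}
Let $\cP_k$ be the linear span of the bounded $\mathbb C^d$-valued functions that depend on at most $k$ of the variables $X_1,\ldots,X_n$. For an integrable $\mathbb H^d$-valued function $F$ of these variables, set
\[
\Lambda_k(F):=\sup\big\{\E\ip{f}{Ff}:\ f\in\cP_k,\ \E|f|^2=1\big\},\qquad \Lambda(F):=\Lambda_2(F).
\]
\end{definition}
Constant test vectors show that $\Lambda_k(F)\ge0$ whenever $\E F=0$.

\section{Main results.}\label{sec:main}

Throughout this section, $q\ge1$ and $r=\max(q,\log(ed))$.

\subsection{Matrix Rademacher chaos.}

Let $A_{i,j}=A_{j,i}\in\mathbb H^d$ with $A_{i,i}=0$, let $G=(A_{i,j})_{i,j\le n}\in\mathbb H^{nd}$, and put
\begin{equation}\label{eq:chaos}
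X=\sum_{i\ne j}A_{i,j}\eps_i\eps_j.
\end{equation}
Here $\sigma=\|\sum_{i\ne j}A_{i,j}^2\|^{1/2}$ and $\gamma=\|G\|$. Together with decoupling \cite{dlPG}, Lemma 3.3 of \cite{MW} gives
\begin{equation}\label{eq:MW}
c\,(\sigma+\|G\|)\le\big(\E\|X\|^{2q}\big)^{1/2q}\le Cr\,(\sigma+\|G\|).
\end{equation}
Our first result is the one-sided counterpart of \eqref{eq:MW}. It also allows a linear term.

\begin{theorem}\label{thm:chaos}
Let $F$ be an $\mathbb H^d$-valued polynomial of degree at most $2$ in $\eps_1,\ldots,\eps_n$ with $\E F=0$. Then
\[
\frac1{81}\Lambda(F)\le\E\lambda_+(F)\le\|\lambda_+(F)\|_{L_{2q}}\le Cr\,\Lambda(F).
\]
\end{theorem}
\begin{proof}
See Section \ref{proof:chaos}.
\end{proof}

\begin{remark}[Computing $\Lambda$]
Write $F=\sum_T\widehat F(T)\eps_T$, where $\eps_T=\prod_{i\in T}\eps_i$. Then
\[
\Lambda(F)=\lambda_{\max}\Big(\big(\widehat F(T\triangle T')\big)_{|T|,|T'|\le2}\Big),
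\]
the top eigenvalue of a matrix of size $d\big(1+n+\binom n2\big)$. Lemma \ref{lem:mult} gives $\Lambda(\pm X)\le4(\sigma+\|G\|)$, so the theorem applied to $X$ and $-X$ recovers the upper bound in \eqref{eq:MW}.
\end{remark}

The lower bound limits the possible gain over \eqref{eq:MW}.

\begin{corollary}\label{cor:gain}
The chaos \eqref{eq:chaos} satisfies $\Lambda(X)\big(\Lambda(X)+4\|G\|\big)\ge2\sigma^2$. Consequently,
\[
\E\lambda_+(X)\ge\frac{\sigma}{243\sqrt d}\ge\frac{\|G\|}{243\,d}.
\]
\end{corollary}

Both orders are attained by Example 1 of \cite{MW}, if its sign is reversed and it is not decoupled.

\begin{example}\label{ex:1}
Let $d=n$ and $A_{i,j}=-(e_ie_j^T+e_je_i^T)$ for $i\ne j$. Then $\sigma^2=2(d-1)$, $\lambda_{\min}(G)=-(d-1)$ and $\lambda_{\max}(G)=1$, while $\lambda_{\max}(X)=\Lambda(X)=2$. The decoupled chaos has a symmetric law, so its expected $\lambda_+$ is of order $d$.
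\end{example}

One might hope to obtain a sharp bound by keeping track of the signs of the eigenvalues of $G$. The next example shows that every upper bound depending only on $n,d,\sigma,\lambda_{\max}(G)$ and $\lambda_{\min}(G)$ loses a factor of order $\sqrt d$ on some chaos.

\begin{example}\label{ex:2}
Let $n$ be even, take $X$ from Example \ref{ex:1}, and let $Y=2\sum_{l\le n/2}\eps_{2l-1}\eps_{2l}$. The chaoses $X\oplus0$ and $X\oplus Y$ have the same values of these five parameters. However, $\E\lambda_+(X\oplus0)=2$ and $\E\lambda_+(X\oplus Y)\ge c\sqrt n$.
\end{example}

Finally, the factor $r$ in Theorem \ref{thm:chaos} has the optimal order in each of $d$ and $q$.

\begin{example}\label{ex:3}
Let $d=2^n$, and for $i\ne j$ let $A_{i,j}$ be diagonal with entries $s_is_j$, $s\in\{\pm1\}^n$. Then $\Lambda(X)\le8n$ and $\lambda_{\max}(X)=n(n-1)$. If instead $d=1$, $A_{i,j}=1$ and $q=n$, then $\Lambda(X)\le8n$ and $\|\lambda_+(X)\|_{L_{2q}}\ge n(n-1)/\sqrt2$.
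\end{example}

The corollary and the examples are verified in Section \ref{proof:examples}.

\subsection{One-sided moment inequalities for degenerate U-statistics of order 2.}

\begin{theorem}\label{thm:ustat}
Let $H$ be an admissible kernel and $\Lambda=\Lambda(U_n)$. Then
\begin{equation}\label{eq:u1}
\|\lambda_+(U_n)\|_{L_{2q}}\le Cr^2\Lambda.
\end{equation}
If $H$ is bounded, then also
\begin{equation}\label{eq:u2}
c\Lambda-b-M\le\|\lambda_+(U_n)\|_{L_{2q}}\le C\big(r\Lambda+r^{3/2}b+r^2M\big).
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{proof:ustat}.
\end{proof}

For bounded kernels, Lemma \ref{lem:mult} gives $\Lambda\le4(\sigma+\gamma)+12b+4M$. Thus $\Lambda$ takes the place of both leading terms of the norm bound, and the first inequality in \eqref{eq:u2} shows that it cannot be reduced further unless the remainder terms dominate. For a classical U-statistic with a fixed bounded nonzero degenerate kernel, $U_n$ is of order $n$, while $b+M=O(\sqrt n)$.

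\begin{remark}
The parameter $\Lambda$ is finite exactly when $\lambda_{\max}(H(x,y))$ is essentially bounded above; for necessity, use test vectors that depend on two fixed observations. So \eqref{eq:u1} needs no second moment. It is nevertheless a bound of Bernstein type, and it does not contain the Rosenthal inequality of \cite{MW} for unbounded kernels. By Markov's inequality, for $t\ge1$,
\[
\Pr\Big(\lambda_{\max}(U_n)>C\big(t+\log(ed)\big)^2\Lambda\Big)\le e^{-t}.
\]
\end{remark}

Both theorems rest on the following decomposition.

\begin{lemma}\label{lem:dom}
Let $\mathcal S$ be finite with all points of positive probability, and let $H\ne0$ be admissible. Set
\[
\ell=\|\lambda_+(U_n)\|_{L_2},\qquad\kappa=\min\big(\Lambda(U_n),\ \ell+b+M\big).
\]
Then $\kappa>0$. For every $\tau\ge600\kappa$ there are an admissible kernel $W$ and a function $D:\Omega\to\mathbb H^d$ such that, for all values of the sample,
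\begin{equation}\label{eq:dom}
U_n(H)\preceq2\tau\Big(U_n(W)+\sum_{i=1}^nD(\xi_i)\Big).
\end{equation}
Moreover, $0\preceq D(x)\preceq I$, $\int D(x)\,dx\preceq I$, and
\[
\sigma(W)\le1,\quad\gamma(W)\le1,\quad b(W)\le\min\Big(1,\frac{4b}\tau\Big),\quad M(W)\le\min\Big(1,\frac M\tau+\frac{48b^2}{\tau^2}\Big).
\]
\end{lemma}
\begin{proof}
See Section \ref{proof:dom}.
\end{proof}

When $\tau=600\Lambda(U_n)$, the input is only one-sided information about $U_n(H)$. Yet every parameter on the right of \eqref{eq:dom} is controlled in norm, so the moment method applies to that side.

\section{Non-degenerate kernels and polynomials of degree 3.}\label{sec:counter}

Norm bounds pass to non-degenerate kernels by Hoeffding's decomposition, and to higher degrees by iteration \cite{HP,BLNvH}. The upper bounds of Section \ref{sec:main} do not extend to such statistics, even if the degree of the test vectors is increased.

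\begin{theorem}\label{thm:counter}
Let $k,N\ge2$ be integers and $d=(4k+3)N$. There is an $\mathbb H^d$-valued random matrix $F$ with $\E F=0$ such that
\[
\Lambda_k(F)\le2\qquad\text{and}\qquad\lambda_{\max}(F)\ge\frac{3d}{16(k+1)^3}\quad\text{almost surely}.
\]
It can be chosen to be either
\begin{enumerate}
\item[(i)] a polynomial of degree $3$ in Rademacher variables, or
\item[(ii)] a generalized U-statistic of order $2$ with bounded, centered, permutation-symmetric kernels that are not required to be degenerate.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{proof:counter}.
\end{proof}

In particular, the gap remains polynomial in $d$ when $k\le d^{a}$ for a fixed $a<1/3$.

\begin{remark}\label{rem:worst}
For fixed $k\ge3$, the gap in (i) has the largest possible order: every centered Rademacher polynomial of degree at most 3 satisfies $\E\lambda_+(F)\le54\,d\,\Lambda_3(F)$. The polynomial in (i) is not homogeneous, and we make no claim about homogeneous chaoses of higher order.
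\end{remark}

\section{Proofs.}\label{sec:proofs}

\subsection{Tools from probability theory.}

Let $T_\rho$ be the Markov operator on the discrete cube that multiplies $\eps_T$ by $\rho^{|T|}$. We use Bonami's inequality \cite{Bonami} in the following form.

\begin{lemma}\label{lem:bonami}
For real $h$ and $\rho^2=1/3$, one has $\|T_\rho h\|_{L_4}\le\|h\|_{L_2}$. Consequently, $\|f\|_{L_4}^2\le3^k\|f\|_{L_2}^2$ for every $\mathbb C^d$-valued Rademacher polynomial $f$ of degree at most $k$.
\end{lemma}

The second statement follows by applying the first to each real coordinate of $f$.

\begin{lemma}\label{lem:mult}
Let $k\ge1$, and let $f,g\in\cP_k$ satisfy $\|f\|_{L_2}=\|g\|_{L_2}=1$.
\begin{enumerate}
\item[(a)] If $K$ is bounded and admissible, then
\[
|\E\ip{g}{U_n(K)f}|\le2k\big(\sigma(K)+\gamma(K)\big)+4k^{3/2}b(K)+k^2M(K).
\]
If $P$ is uniform on $\{\pm1\}$, the last two terms can be omitted.
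\item[(b)] If $0\preceq D(x)\preceq I$ and $\int D(x)\,dx\preceq I$, then $|\E\ip{g}{\sum_iD(\xi_i)f}|\le2+2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_i$ be integration in $X_i$, and let $Q_i=I-E_i$. These are commuting orthogonal projections. The Hoeffding components $f_T=\prod_{i\in T}Q_i\prod_{i\notin T}E_i\,f$ are orthogonal and vanish for $|T|>k$. Hence
\[
\sum_i\|Q_if\|_{L_2}^2\le k,\qquad\sum_{i\ne j}\|Q_iQ_jf\|_{L_2}^2\le k^2,
\]
and the same holds for $g$.

Let $K_{ij}$ be multiplication by $K(\xi_i,\xi_j)$. By degeneracy, $E_iK_{ij}E_i=E_jK_{ij}E_j=0$. Insert $(E_i+Q_i)(E_j+Q_j)$ on both sides of $K_{ij}$. Nine terms survive, and up to adjoints and the exchange of $i$ and $j$ they are of four types.

Two terms are of type $Q_iQ_jK_{ij}E_iE_j$. The constant matrix $\E K(\xi_i,\xi_j)^2$ is nonnegative and commutes with $E_iE_j$, so
\[
\sum_{i\ne j}\|K_{ij}E_iE_jf\|_{L_2}^2\le\sum_{i\ne j}\E\big\langle f,\big(\E K(\xi_i,\xi_j)^2\big)f\big\rangle\le\sigma(K)^2.
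\]
By the Cauchy--Schwarz inequality, each of these terms contributes at most $k\sigma(K)$ after summation over $i\ne j$.

Four terms are of type $Q_iQ_jK_{ij}Q_iE_j$. In the same way,
\[
\sum_{i\ne j}\|K_{ij}E_jQ_if\|_{L_2}^2\le\sum_i\E\Big\langle Q_if,\Big(\int K(\xi_i,y)^2dy\Big)Q_if\Big\rangle\le k\,b(K)^2,
\]
so each contributes at most $k^{3/2}b(K)$. The term $Q_iQ_jK_{ij}Q_iQ_j$ contributes at most $k^2M(K)$.

The last two terms are of type $Q_iE_jK_{ij}E_iQ_j$. Since $K_{ij}$ commutes with $E_l$ for $l\ne i,j$, each contributes
\[
\sum_T\ \sum_{i,j\notin T,\ i\ne j}\E\ip{g_{T\cup\{i\}}}{K_{ij}f_{T\cup\{j\}}}.
\]
Fix $T$ and condition on $(X_l)_{l\in T}$. The inner sum becomes $\ip{u}{\mathbf Ku'}_\mu$, where $u$ and $u'$ equal $g_{T\cup\{i\}}$ and $f_{T\cup\{i\}}$ on $\Omega_i$ for $i\notin T$ and vanish on the other fibers. Since $\sum_T\sum_{i\notin T}\|f_{T\cup\{i\}}\|_{L_2}^2\le k$, and likewise for $g$, the total is at most $k\gamma(K)$ in modulus.

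In the Rademacher case, $K(\xi_i,\xi_j)$ is a constant matrix times $\eps_i\eps_j$, and $Q_i\eps_iQ_i=0$. The second and third types therefore vanish. This proves (a).

The form in (b) is nonnegative, so it suffices to take $g=f$. Then
\[
\sum_i\E\ip{f}{D(\xi_i)f}\le2\sum_i\E\ip{E_if}{(\E D(\xi_i))E_if}+2\sum_i\|Q_if\|_{L_2}^2\le2+2k.\qedhere
\]
\end{proof}

We also need a few identities. They hold because a product of degenerate factors has mean zero when some index occurs in exactly one factor. Let $H,W$ be bounded and admissible, and write $U_n=U_n(H)$. If $u$ has zero integral over each fiber and $f=\sum_iu(\xi_i)$, then
\begin{equation}\label{eq:id1}
\E|f|^2=\|u\|_\mu^2,\qquad\E\ip{f}{U_nf}=2\ip{u}{\bH u}_\mu.
\end{equation}
If $v\in\mathbb C^d$, $w_x(y)=W(x,y)v$ and $g=U_n(W)v$, then
\begin{equation}\label{eq:id2}
\begin{gathered}
\E|g|^2=2\int\|w_x\|_\mu^2\,dx,\qquad\E\ip{g}{U_nv}=2\iint\ip{w_x(y)}{H(x,y)v}\,dx\,dy,\\
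\E\ip{g}{U_ng}=8\int\ip{w_x}{\bH w_x}_\mu\,dx+4\iint\ip{w_x(y)}{H(x,y)w_x(y)}\,dx\,dy.
\end{gathered}
\end{equation}
In the last formula, the two terms correspond to three pairs of indices that form a triangle or that all coincide.

\subsection{Proofs of results in Section \ref{sec:main}.}

\subsubsection{Proof of Lemma \ref{lem:dom}.}\label{proof:dom}

Since $\Omega$ is finite, every operator on $L_2(\mu;\mathbb C^d)$ has a kernel. The operator is nonnegative exactly when its kernel is nonnegative as a block matrix. Let $\mathbf Q$ be the orthogonal projection onto the functions with zero integral over each fiber, and write $\Lambda=\Lambda(U_n)$.

\medskip\noindent\emph{Step 1: upper bounds for the kernel.} We claim that
\begin{equation}\label{eq:upper}
\bH\preceq\kappa I,\qquad H(x,y)\preceq\kappa I\quad\text{for all }x,y.
\end{equation}
The test vector $1\{\xi_i=x,\xi_j=y\}v$ gives $2H(x,y)\preceq\Lambda I$. Since $\bH=\mathbf Q\bH\mathbf Q$, identity \eqref{eq:id1} gives $2\bH\preceq\Lambda I$. Clearly $H(x,y)\preceq MI$.

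It remains to show that $\lambda:=\lambda_{\max}(\bH)\le\max(\ell,b)$. Suppose that $\lambda>b$, and let $u$ be a unit eigenfunction. Then $u=\mathbf Qu$ and $|u(x)|=|\bH u(x)|/\lambda\le b/\lambda\le1$. For $f=\sum_iu(\xi_i)$, this gives
\[
\E|f|^4\le\int|u(x)|^4dx+3\|u\|_\mu^4\le4.
\]
Hence $2\lambda=\E\ip{f}{U_nf}\le\E[\lambda_+(U_n)|f|^2]\le2\ell$, which proves \eqref{eq:upper}. A degenerate kernel with $H(x,y)\preceq0$ everywhere vanishes, so $\kappa>0$.

\medskip\noindent\emph{Step 2: construction of $W$ and $D$.} We use the log-determinant barrier of semidefinite programming \cite{NN}. For $z>-1$, put
\[
\psi(z)=z-\log(1+z),\qquad\varphi(z)=\frac{z^2}{1+z}.
\]
Both functions are nonnegative, and
\begin{equation}\label{eq:phi}
\psi'(z)=z-\varphi(z),\qquad z\varphi(z)=z^2-\varphi(z).
\end{equation}
Let $\mathcal O$ be the set of admissible kernels $W$ with $\bW\succ-I$ and $W(x,y)\succ-I$ for all $x,y$. It is open and convex in the real vector space of admissible kernels. It is also bounded, because the positive matrices $I+W(x,y)$ average to $I$ over each fiber. For $\theta\ge0$, let $W=W_\theta$ minimize
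\[
\tr\psi(\bW)+\iint\tr\psi(W(x,y))\,dx\,dy-\theta\iint\tr\big(H(x,y)W(x,y)\big)dx\,dy
\]
over $\mathcal O$. This function is smooth, has a positive definite Hessian, and tends to infinity at the boundary. Thus the minimizer exists, is unique, and depends continuously on $\theta$. Moreover, $W_0=0$.

Apply $\varphi$ to $W$ in two ways, as an operator and pointwise:
\[
\bS=\varphi(\bW),\qquad R(x,y)=\varphi(W(x,y)).
\]
Let $S$ be the kernel of $\bS$, and define
\[
\rho(x)=\int R(x,y)\,dy,\qquad R_i(y)=\int_{\Omega_i}R(x,y)\,dx,\qquad D(x)=S(x,x)+\rho(x).
\]
The kernel $R$ is symmetric, pointwise nonnegative, and zero on each $\Omega_i\times\Omega_i$. The kernel $S$ satisfies $S(y,x)=S(x,y)^*$. It integrates to zero over each fiber in each variable, since $\bS=\mathbf Q\bS\mathbf Q$.

By \eqref{eq:phi}, the optimality condition states that $\theta H$ is the orthogonal projection of $2W-S-R$ onto the admissible kernels. Explicitly, for $x\in\Omega_i$, $y\in\Omega_j$ and $i\ne j$,
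\begin{equation}\label{eq:EL}
\theta H(x,y)=2W(x,y)-\frac{S(x,y)+S(y,x)}2-R(x,y)+R_i(y)+R_j(x)-\E R_i(\xi_j).
\end{equation}
Substitute $x=\xi_i$, $y=\xi_j$ and sum over $i\ne j$ to obtain
\begin{multline*}
\theta U_n(H)=2U_n(W)+\sum_i\big(S(\xi_i,\xi_i)+2\rho(\xi_i)\big)\\
-\sum_{i,j}S(\xi_i,\xi_j)-\sum_{i\ne j}R(\xi_i,\xi_j)-\int\rho(x)\,dx.
\end{multline*}
The three subtracted matrices are nonnegative. Therefore
\begin{equation}\label{eq:dom2}
\theta U_n(H)\preceq2U_n(W)+2\sum_iD(\xi_i).
\end{equation}

We must show that $W$ and $D$ are still small at $\theta=1/\tau$. Set
\[
\alpha=\Big\|\int D(x)\,dx\Big\|,\qquad\beta=\max_x\|D(x)\|.
\]
In Steps 3--5 we assume that
\begin{equation}\label{eq:assume}
0\le\theta\le1/\tau,\qquad\max(\alpha,\beta)\le1/6,
\end{equation}
and deduce that $\max(\alpha,\beta)\le96\,\theta\kappa$.

\medskip\noindent\emph{Step 3: norm bounds for $W$.} Since $\bS\succeq0$, we can write $S(x,y)=V(x)^*V(y)$ with rectangular matrices $V(x)$. Then $\|V(x)\|^2\le\beta$ and $\int|V(y)v|^2dy\le\alpha|v|^2$. Also $0\preceq R_i(y)\preceq\rho(y)\preceq\beta I$ and $\int R_i(y)\,dy\preceq\alpha I$. Hence, for unit vectors $v$,
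\begin{equation}\label{eq:small}
\|S(x,y)\|\le\beta,\qquad\int|S(x,y)v|^2dy\le\alpha\beta,\qquad\int|R_i(y)v|^2dy\le\alpha\beta.
\end{equation}
The sum of the last three terms in \eqref{eq:EL} lies between $-\beta I$ and $2\beta I$. Thus, for all $x,y$,
\begin{equation}\label{eq:point}
\|\theta H(x,y)-2W(x,y)+R(x,y)\|\le3\beta\le\tfrac12.
\end{equation}

To read \eqref{eq:EL} as an operator identity, we need three estimates. First, the self-adjoint operator $\bS'$ with kernel $S(y,x)$ has norm at most $\alpha$. Indeed, as in \cite[Proposition 1.3]{BKNPW},
\[
|\ip{u}{\bS'u}_\mu|=\Big|\iint\ip{V(y)u(x)}{V(x)u(y)}\,dx\,dy\Big|\le\iint|V(y)u(x)|^2dx\,dy\le\alpha\|u\|_\mu^2.
\]
Second, the restriction of $(S(x,y)+S(y,x))/2$ to $\bigcup_i\Omega_i\times\Omega_i$ defines an operator of norm at most $\beta$, since each fiber has measure one. Third,
\[
|\ip{u}{\mathbf Ru}_\mu|\le\iint\ip{u(x)}{R(x,y)u(x)}\,dx\,dy\le\beta\|u\|_\mu^2,
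\]
and the last four terms of \eqref{eq:EL} form the kernel of $-\mathbf{QRQ}$. Altogether,
\begin{equation}\label{eq:op}
\big\|\theta\bH-2\bW+\tfrac12\bS\big\|\le\tfrac\alpha2+2\beta\le\tfrac12.
\end{equation}

For $z\ge0$ we have $2z-\varphi(z)/2\ge2z-\varphi(z)\ge z$. Since $\theta\kappa\le1/2$, inequalities \eqref{eq:upper}, \eqref{eq:point} and \eqref{eq:op} imply that $\bW\preceq I$ and $W(x,y)\preceq I$. The opposite bounds are built into $\mathcal O$, so
\begin{equation}\label{eq:W1}
\gamma(W)\le1,\qquad M(W)\le1.
\end{equation}
On $(-1,1]$ we have $z^2\le2\varphi(z)$. Therefore $\bW^2\preceq2\bS$ and $W(x,y)^2\preceq2R(x,y)$. The matrix $\int W(x,y)^2dy$ is the value of the kernel of $\bW^2$ at $(x,x)$. It is thus bounded by both $2S(x,x)$ and $2\rho(x)$, and hence by $D(x)$. Consequently,
\begin{equation}\label{eq:W2}
\sigma(W)^2\le\alpha,\qquad b(W)^2\le\beta.
\end{equation}

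\medskip\noindent\emph{Step 4: the correlation of $W$ with $H$.} Fix a unit vector $v$, put $w_x(y)=W(x,y)v$, and define
\begin{gather*}
L(x)=\theta\operatorname{Re}\int\ip{w_x(y)}{H(x,y)v}\,dy,\\
B_1(x)=\theta\ip{w_x}{\bH w_x}_\mu,\qquad B_2(x)=\theta\int\ip{w_x(y)}{H(x,y)w_x(y)}\,dy.
\end{gather*}
By \eqref{eq:op} and \eqref{eq:W1},
\[
\theta\,\bW\bH\bW\succeq2\bW^3-\tfrac12\bW^2\bS-\tfrac12\bW^2\succeq-\tfrac52\bW^2-\bS\succeq-6\bS.
\]
In the same way, \eqref{eq:point} gives $\theta W(x,y)H(x,y)W(x,y)\succeq-6R(x,y)$. Evaluating the kernels in the first inequality at $(x,x)$ and integrating the second in $y$, we get
\begin{equation}\label{eq:B}
B_1(x)\ge-6\ip{v}{S(x,x)v},\qquad B_2(x)\ge-6\ip{v}{\rho(x)v}.
\end{equation}

Next we compute $L$. The second identity in \eqref{eq:phi} yields
\begin{align}
\int\ip{w_x(y)}{S(y,x)v}\,dy&=\|w_x\|_\mu^2-\ip{v}{S(x,x)v},\label{eq:WS}\\
\int\ip{w_x(y)}{R(x,y)v}\,dy&=\|w_x\|_\mu^2-\ip{v}{\rho(x)v}.\notag
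\end{align}
Let $x\in\Omega_i$. The function $w_x$ vanishes on $\Omega_i$ and has zero integral over each fiber. So we may substitute \eqref{eq:EL} into $L(x)$, and its last two terms drop out:
\begin{multline}\label{eq:L}
L(x)=\tfrac12\|w_x\|_\mu^2+\tfrac12\ip{v}{S(x,x)v}+\ip{v}{\rho(x)v}\\
+\operatorname{Re}\int\big\langle w_x(y),\big(R_i(y)-\tfrac12S(x,y)\big)v\big\rangle dy.
\end{multline}
By \eqref{eq:small}, the last integral has modulus at most $\frac32\sqrt{\alpha\beta}\,\|w_x\|_\mu\le\frac12\|w_x\|_\mu^2+\frac98\alpha\beta$. Since $\alpha\le1/6$,
\begin{equation}\label{eq:L1}
L(x)\ge\tfrac12\ip{v}{D(x)v}-\tfrac14\beta.
\end{equation}
When \eqref{eq:L} is integrated in $x$, the term containing $R_i$ vanishes by degeneracy of $W$. By symmetry of $W$, we may also replace $S(x,y)$ with $S(y,x)$ and use \eqref{eq:WS} again. The result is
\begin{equation}\label{eq:L2}
\int L(x)\,dx=\int\ip{v}{D(x)v}\,dx.
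\end{equation}

\medskip\noindent\emph{Step 5: test vectors.} Let $\delta=1/24$. To bound $\alpha$, choose $v$ so that the right side of \eqref{eq:L2} equals $\alpha$. Set $g=U_n(W)v$ and $f=v+\delta g\in\cP_2$. By \eqref{eq:id2}, \eqref{eq:B} and \eqref{eq:L2},
\begin{equation}\label{eq:test}
\theta\,\E\ip{f}{U_nf}=4\delta\int L\,dx+\delta^2\int(8B_1+4B_2)\,dx\ge4\delta\alpha-48\delta^2\alpha=\frac\alpha{12}.
\end{equation}
Also $\E|g|^2\le2\alpha\le1$ and $\E|f|^2\le2$. Hence $\alpha\le24\,\theta\Lambda$.

We can also bound $\alpha$ through $\ell$. The $\mathbb H^{d+1}$-valued kernel
\[
K(x,y)=\begin{pmatrix}0&w_x(y)\\w_x(y)^*&0\end{pmatrix}
\]
is admissible, and $\|K(x,y)\|=|w_x(y)|$. By \eqref{eq:W1} and \eqref{eq:W2}, its four parameters are at most 1; for $\gamma$, use $\gamma(K)^2\le\iint\|K(x,y)\|^2dx\,dy$. The matrix $U_n(K)$ maps $(g,0)$ to $(0,|g|^2)\in\cP_4$. Lemma \ref{lem:mult}(a) with $k=4$ therefore gives $\|g\|_{L_4}^2\le64\|g\|_{L_2}\le64$. It follows that $\|f\|_{L_4}^2\le(1+8\delta)^2\le2$, so $\E\ip{f}{U_nf}\le2\ell$. Now \eqref{eq:test} yields $\alpha\le24\,\theta\ell$. In summary, $\alpha\le24\,\theta\kappa$.

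To bound $\beta$, choose $x\in\Omega_i$ and a unit vector $v$ with $\ip{v}{D(x)v}=\beta$. Then $L(x)\ge\beta/4$ by \eqref{eq:L1}. Put $f=v+\delta\sum_{j\ne i}w_x(\xi_j)$. This vector is independent of $X_i$, and $\E|f|^2\le2$. On the event $\{\xi_i=x\}$,
\[
U_n=2\sum_{j\ne i}H(x,\xi_j)+\sum_{j,l\ne i,\ j\ne l}H(\xi_j,\xi_l).
\]
Using \eqref{eq:id1} for the second sum and then \eqref{eq:B}, we obtain
\[
\theta\,\E\big[\ip{f}{U_nf}\mid\xi_i=x\big]=4\delta L(x)+2\delta^2\big(B_1(x)+B_2(x)\big)\ge\delta\beta-12\delta^2\beta=\frac\beta{48}.
\]
Since $1\{\xi_i=x\}f\in\cP_2$, this gives $\beta\le96\,\theta\Lambda$. In addition, the Cauchy--Schwarz inequality and \eqref{eq:W2} give $\beta/4\le L(x)\le\theta b\sqrt\beta$, that is,
\begin{equation}\label{eq:beta}
\sqrt\beta\le4\theta b.
\end{equation}
As $\beta\le\sqrt\beta$, the two bounds together show that $\beta\le96\,\theta\kappa$.

\medskip\noindent\emph{Step 6: conclusion.} Under \eqref{eq:assume}, we have shown that $\max(\alpha,\beta)\le96/600<1/6$. Thus the continuous function $\theta\mapsto\max(\alpha,\beta)$, which vanishes at $0$, cannot take the value $1/6$ on $[0,1/\tau]$. So \eqref{eq:assume} holds at $\theta=1/\tau$.

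At this value of $\theta$, \eqref{eq:dom2} is \eqref{eq:dom}, and the bounds on $D$ hold because $\alpha,\beta\le1$. The bounds on $W$ follow from \eqref{eq:W1}, \eqref{eq:W2} and \eqref{eq:beta}, except for the second bound on $M(W)$. For the latter, note that $2z-\varphi(z)=z\big(1+\frac1{1+z}\big)$ has modulus at least $|z|$. Hence \eqref{eq:point} and \eqref{eq:beta} give $M(W)\le\theta M+3\beta\le\theta M+48\theta^2b^2$. \qed

\subsubsection{Proof of Theorem \ref{thm:ustat}.}\label{proof:ustat}

First let $\mathcal S$ be finite. We may discard null points and assume that $H\ne0$. Take $\tau,W,D$ as in Lemma \ref{lem:dom}, and put $Z=U_n(W)+\sum_iD(\xi_i)$. By Lemma \ref{lem:mult}, for $f,g\in\cP_k$,
\begin{equation}\label{eq:Nk}
|\E\ip{g}{Zf}|\le N_k\|f\|_{L_2}\|g\|_{L_2},\qquad N_k:=8k+4k^{3/2}b(W)+k^2M(W).
\end{equation}
Let $p=\lceil r\rceil$. For a basis vector $e_a$ and $0\le j\le p$, the vector $Z^je_a$ belongs to $\cP_{2p}$. Applying \eqref{eq:Nk} to $f=Z^{j-1}e_a$ and $g=Z^je_a$ for $j=1,\ldots,p$, we get $\|Z^pe_a\|_{L_2}\le N_{2p}^p$. Hence $\E\tr Z^{2p}\le d\,N_{2p}^{2p}$. Since $\lambda_+(U_n)\le2\tau\|Z\|$, $p\ge q$ and $d^{1/2p}\le\sqrt e$,
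\begin{equation}\label{eq:moment}
\|\lambda_+(U_n)\|_{L_{2q}}\le2\sqrt e\,\tau N_{2p}.
\end{equation}
The choice $\tau=600\Lambda$ gives \eqref{eq:u1}. The choice $\tau=600\Lambda+\sqrt r\,b$ gives
\[
\tau N_{2p}\le C\big(r\tau+r^{3/2}b+r^2M+r^2b^2/\tau\big)\le C\big(r\Lambda+r^{3/2}b+r^2M\big),
\]
which is the upper bound in \eqref{eq:u2}. For the lower bound, take $\tau=600(\ell+b+M)$. Then \eqref{eq:dom} and \eqref{eq:Nk} give $\Lambda\le2\tau N_2\le C(\ell+b+M)$, and $\ell\le\|\lambda_+(U_n)\|_{L_{2q}}$.

For general $\mathcal S$, fix a maximizing sequence of test vectors for $\Lambda$. Choose increasing finite $\sigma$-algebras $\mathcal B_m$ on $\mathcal S$ such that these vectors and the kernels are measurable for the products of $\bigvee_m\mathcal B_m$. The matrix $U^{(m)}=\E[U_n\mid\mathcal B_m^{\otimes n}]$ is a U-statistic with an admissible kernel on the finite set of atoms, and $U^{(m)}\to U_n$ almost surely. By Jensen's inequality and operator convexity of the square, conditioning does not increase $\ell$, $b$ or $M$.

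On $\mathcal B_m^{\otimes n}$-measurable test vectors, the quadratic forms of $U^{(m)}$ and $U_n$ agree. So $\Lambda(U^{(m)})\le\Lambda$, where the left side is computed on the set of atoms. The conditional expectations of each vector in the maximizing sequence belong to $\cP_2$ and converge to it boundedly. Thus $\Lambda(U^{(m)})\to\Lambda$ by dominated convergence. The lower bound passes to the limit, and the upper bounds follow from Fatou's lemma. \qed

\subsubsection{Proof of Theorem \ref{thm:chaos}.}\label{proof:chaos}

Let $\eps_0$ be another independent sign, and put $\widetilde F=F(\eps_0\eps_1,\ldots,\eps_0\eps_n)$. This is a chaos of the form \eqref{eq:chaos} in $n+1$ variables, with the same law as $F$. Conditioning a test vector on $\eps_0$ shows that $\Lambda(\widetilde F)\le\Lambda(F)$. If $F\ne0$, apply the preceding proof to $\widetilde F$ with $\tau=600\Lambda(F)$. By the last assertion of Lemma \ref{lem:mult}(a), inequality \eqref{eq:Nk} now holds with $N_k=8k$. The upper bound follows from \eqref{eq:moment}.

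For the lower bound, let $Y=\lambda_+(\widetilde F)$. For $f\in\cP_2$, Lemma \ref{lem:bonami} gives
\[
\E\ip{f}{Ff}\le\|\lambda_+(F)\|_{L_2}\|f\|_{L_4}^2\le9\|Y\|_{L_2}\|f\|_{L_2}^2.
\]
To pass to the first moment, we adapt C.~Borell's argument for norms \cite{Borell}. Let $\rho^2=1/3$. By Jensen's inequality, $T_\rho Y\ge\lambda_+(T_\rho\widetilde F)=Y/3$, so $\|Y\|_{L_4}\le3\|Y\|_{L_2}$. H\"older's inequality $\|Y\|_{L_2}\le\|Y\|_{L_1}^{1/3}\|Y\|_{L_4}^{2/3}$ then yields $\|Y\|_{L_2}\le9\,\E Y$. Hence $\Lambda(F)\le81\,\E\lambda_+(F)$. \qed

\subsection{Proof of Theorem \ref{thm:counter} and Remark \ref{rem:worst}.}\label{proof:counter}

We use a path whose top eigenvector records products of many signs, as in the Feynman--Kitaev clock construction \cite{KSV}. Let $m=4k+3$ and
\[
J=\sum_{i=1}^{m-1}\eps_i\big(e_ie_{i+1}^T+e_{i+1}e_i^T\big),\qquad a=2\cos\frac{\pi}{2k+2}.
\]
Conjugation by a diagonal matrix of signs turns $J$ into the adjacency matrix of a path on $m$ vertices. Hence $\lambda_{\max}(J)=2\cos\frac\pi{m+1}$, and
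\begin{equation}\label{eq:gap}
\lambda_{\max}(J)-a=4\sin\frac{3\pi}{8k+8}\,\sin\frac{\pi}{8k+8}\ge\frac3{4(k+1)^2}.
\end{equation}

In the orthonormal basis $\eps_Te_i$, multiplication by $J$ is the adjacency operator of the graph that joins $(T,i)$ to $(T\triangle\{i\},i+1)$. This graph is a disjoint union of paths. Two vertices at distance $l$ on one path carry sets whose symmetric difference has size $l$. So the subgraph induced by $|T|\le k$ consists of paths with at most $2k+1$ vertices, and $\Lambda_k(J)\le a$.

Let $z\in\mathbb R^N$ be independent of $J$, with $|z|^2=N$ and $\E zz^T=I$. Define
\[
F=zz^T\otimes(J-aI)+aI.
\]
For (i), let $z$ consist of $N$ further Rademacher variables. For (ii), let $X_i=(\eps_i,Y_i)$, $i\le m$, where the $Y_i$ are independent and uniform on $\{1,\ldots,N\}$, and let $z=\sqrt N e_{Y_m}$. In this case $F$ is a sum of bounded centered functions of the pairs $(X_i,X_m)$. Splitting each term equally between $(i,m)$ and $(m,i)$ gives permutation-symmetric kernels.

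In both cases $\E F=0$. By \eqref{eq:gap} and the inequality $N\ge d/(4k+4)$,
\[
\lambda_{\max}(F)\ge N\big(\lambda_{\max}(J)-a\big)\ge\frac{3d}{16(k+1)^3}.
\]
Now let $f\in\cP_k$, and condition on everything except $\eps_1,\ldots,\eps_{m-1}$. Then $h=(z^T\otimes I)f$ is a polynomial of degree at most $k$ in these signs. Therefore
\[
\E\ip{f}{Ff}=\E\ip{h}{(J-aI)h}+a\,\E|f|^2\le2\,\E|f|^2,
\]
which proves the theorem.

For Remark \ref{rem:worst}, let $F\ne0$ be centered and of degree at most 3, and put $s^2=\|\E F^2\|$. Then $\E\|F\|^2\le ds^2$. Choose a unit vector $v$ such that $g=Fv$ has $\E|g|^2=s^2$. Lemma \ref{lem:bonami} gives $|\E\ip{g}{Fg}|\le27\sqrt d\,s^3$. The vector $f=v+g/(27\sqrt d\,s)$ thus satisfies $\E\ip{f}{Ff}\ge s/(27\sqrt d)$ and $\E|f|^2\le2$. Hence $\E\lambda_+(F)\le\sqrt d\,s\le54\,d\,\Lambda_3(F)$. \qed

\subsection{Calculations related to Corollary \ref{cor:gain} and Examples \ref{ex:1}--\ref{ex:3}.}\label{proof:examples}

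For the corollary, assume that $\sigma>0$, and write $\Lambda=\Lambda(X)$. Let $v$ be a unit top eigenvector of $\sum_{i\ne j}A_{i,j}^2$, and put $g=Xv$. Apply \eqref{eq:id2} with $W=H$. Its last term vanishes because $\E(\eps_i\eps_j)^3=0$, so $\E|g|^2=2\sigma^2$ and $\E\ip{g}{Xg}\ge-8\|G\|\sigma^2$. In the orthonormal pair $v$, $g/(\sqrt2\sigma)$, the quadratic form of $X$ has the matrix
\[
\begin{pmatrix}0&\sqrt2\sigma\\\sqrt2\sigma&t\end{pmatrix},\qquad t\ge-4\|G\|.
\]
This matrix is at most $\Lambda I$, so $\Lambda(\Lambda+4\|G\|)\ge2\sigma^2$. Since $\|G\|^2\le\tr G^2\le d\sigma^2$, it follows that $\Lambda\ge\sigma/(3\sqrt d)\ge\|G\|/(3d)$. Theorem \ref{thm:chaos} completes the proof.

In Example \ref{ex:1}, $X=2(I-\eps\eps^T)$ with $\eps=(\eps_1,\ldots,\eps_n)^T$, so $\lambda_{\max}(X)=2$. Also $\sum_{i\ne j}A_{i,j}^2=2(n-1)I$. Identify $\mathbb C^{nd}$ with the $n\times n$ arrays. Then $G$ acts on the diagonal entries as $I-\mathbf1\mathbf1^T$, and on the off-diagonal entries as minus the transposition. Its eigenvalues are thus $-(n-1)$ and $\pm1$. By \eqref{eq:id1}, $\Lambda(X)\ge2\lambda_{\max}(G)=2$, and $X\preceq2I$ gives the reverse inequality.

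In Example \ref{ex:2}, the coefficient matrix of $Y$ is the adjacency matrix of a perfect matching. Its eigenvalues are $\pm1$, and the sum of its squared entries is $n\le2(n-1)$. Replacing $0$ by $Y$ therefore changes none of the five parameters. By the scalar Khintchine inequality, $\E\lambda_+(X\oplus Y)\ge\E|Y|/2\ge c\sqrt n$.

In both parts of Example \ref{ex:3}, $\sigma^2=n(n-1)$ and $\|G\|=n-1$, so $\Lambda(X)\le8n$ by Lemma \ref{lem:mult}. In the first part, the largest diagonal entry of $X$ is the one with $s=\eps$, and it equals $n(n-1)$. In the second, $X=n(n-1)$ with probability at least $2^{-n}$.

\end{document}
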